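\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mmse}{\mathsf{mmse}}

\title{A Score-Based Density Formula with\\ an Optimal Number of Noise Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density formula of Li and Yan writes a log-density as an integral of denoising losses over a continuum of noise levels. We prove a version with finitely many levels that holds for every data distribution. On a log signal-to-noise range of length $\Lambda$, an explicit positive combination of
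\[
T=O\big(\Lambda(\sqrt{k}\,L^{3/2}+L^{2})\big),\qquad L=\log(ek\Lambda/\delta),
\]
denoising losses reproduces their identity at a random data point with mean absolute error $\delta$. Here $k$ is an intrinsic dimension, bounded both by the ambient dimension and by the metric entropy of the support. For given $T$, the levels and weights do not depend on the distribution. We also prove a matching lower bound: for large $k$ and $e^{-k^{1/20}}\le\delta\le1/(k\Lambda)$, the least number of levels in any such formula is $\Lambda\sqrt{k}\log^{3/2}(1/\delta)$ up to a universal constant. The upper bound rests on dimension-free estimates for all derivatives of the pointwise denoising loss. As an application, we show that for discrete data and a uniform log signal-to-noise schedule, the finite-step evidence lower bound is a tempered log-likelihood, so its bias can be removed by a known factor.
\end{abstract}

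\tableofcontents

\section{Introduction}

A diffusion model learns a distribution $\mu$ on $\R^d$ by learning to denoise it \cite{ho}. A sample $X_0\sim\mu$ is corrupted to
\begin{equation}\label{eq:forward}
X_t=\sqrt{1-t}\,X_0+\sqrt t\,\varepsilon,\qquad \varepsilon\sim\cN(0,I_d),\quad 0<t<1,
\end{equation}
and a network is trained to predict $\varepsilon$ from $X_t$. This amounts to estimating the score $\nabla\log\rho_t$, where $\rho_t$ is the density of $X_t$.

The training losses also determine likelihoods. Li and Yan \cite[Theorem 1]{liyan} proved that, for $0<t_1<t_2<1$,
\begin{align}
&\E\big[\log\rho_{t_2}(X_{t_2})-\log\rho_{t_1}(X_{t_1})\mid X_0\big]\notag\\
&\qquad=\int_{t_1}^{t_2}\bigg(\frac{1}{2(1-t)}\E\Big[\Big\|\frac{X_t-\sqrt{1-t}X_0}{t}+\nabla\log\rho_t(X_t)\Big\|^2\,\Big|\,X_0\Big]-\frac d{2t}\bigg)\dd t.\label{eq:liyan}
\end{align}
Under regularity conditions, sending $t_1\to0$ and $t_2\to1$ gives the log-density of the data. They use this to explain why the evidence lower bound (ELBO) can stand in for the log-likelihood.

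Identity \eqref{eq:liyan} needs the score at every noise level, whereas all of its applications in \cite{liyan} use a finite sum. The passage from the integral to the sum is heuristic there, and the number of steps it requires is the first open question of that paper. The natural Riemann sum converges only at first order. The integrand can also have sharp phase transitions, so it is not clear that a higher-order rule does better uniformly over distributions.

In this paper, we strengthen \eqref{eq:liyan} to a formula with finitely many noise levels and determine how many are needed. For a distribution of intrinsic dimension $k$, the threshold is $\sqrt k$ levels per unit of log signal-to-noise ratio (SNR). Above it, the error of the Gauss--Legendre rule decays faster than any power of the number of levels, with no dependence on $d$ and no smoothness or moment assumption. Below it, no choice of levels and weights improves on first-order convergence. These results are stated in Section~\ref{sec:main}. Section~\ref{sec:implications} applies them to the ELBO and to learned scores.

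\section{Problem set-up}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{L^p}$ is the $L^p$ norm of a random variable or vector, and $\|\cdot\|_1$ is the norm of $L^1(\R)$. The letters $c,C$ denote positive universal constants that may change from line to line.

\subsection{Denoising losses in the log-SNR variable}

We index time by $\lambda=\log\frac{1-t}{t}$ and write $\gamma=e^\lambda$ for the SNR. The optimal noise predictor is $\varepsilon_t^\star=-\sqrt t\,\nabla\log\rho_t$, and Tweedie's formula gives $\varepsilon^\star_t(X_t)=\E[\varepsilon\mid X_t]$. Consequently
\begin{equation}\label{eq:tweedie}
\|\varepsilon-\varepsilon^\star_t(X_t)\|^2=\gamma\,\|X_0-\E[X_0\mid X_t]\|^2.
\end{equation}
The posterior mean exists for every $\mu$; see Claim~\ref{claim:moments}. For $x\in\R^d$ define
\begin{align*}
\ell_x(\lambda)&\coloneqq\E\big\|\varepsilon-\varepsilon_t^\star(\sqrt{1-t}\,x+\sqrt t\,\varepsilon)\big\|^2,\\
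K_x(\lambda)&\coloneqq\mathsf{KL}\big(\cN(\sqrt{1-t}\,x,tI_d)\,\|\,\rho_t\big)=-\frac d2\log(2\pi et)-\E[\log\rho_t(X_t)\mid X_0=x].
\end{align*}
Thus $\E\ell_{X_0}(\lambda)=\gamma\,\mmse(\gamma)$, where $\mmse(\gamma)$ is the minimum mean squared error for estimating $X_0$ at SNR $\gamma$. It is nonincreasing in $\gamma$.

The time interval $[t_1,t_2]$ corresponds to
\[
J=[a,b],\qquad a=\log\frac{1-t_2}{t_2},\qquad b=\log\frac{1-t_1}{t_1},\qquad\Lambda\coloneqq b-a.
\]
We take $\Lambda\ge1$ to simplify the statements. Since $\dd\lambda=-\dd t/(t(1-t))$, identity \eqref{eq:liyan} is equivalent to
\begin{equation}\label{eq:identity}
K_x(b)-K_x(a)=\frac12\int_a^b\ell_x(\lambda)\,\dd\lambda.
\end{equation}
It holds for every $\mu$ and every $x$. A short verification is included in Section~\ref{sec:proof}.

\subsection{Finite rules and the denoising dimension}

A \emph{rule with $T$ levels} is a list of real nodes $\lambda_1,\dots,\lambda_T$ and real weights $w_1,\dots,w_T$, where $T\ge1$. Its remainder $\cE(x)$ is defined by
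\begin{equation}\label{eq:finite}
\E\big[\log\rho_{t_2}(X_{t_2})-\log\rho_{t_1}(X_{t_1})\mid X_0=x\big]=\frac12\sum_{i=1}^Tw_i\,\ell_x(\lambda_i)-\frac d2\log\frac{t_2}{t_1}+\cE(x).
\end{equation}
By \eqref{eq:identity}, we have $\cE(x)=\cR(\ell_x)$, where
\[
\cR(f)\coloneqq\frac12\Big(\int_Jf(\lambda)\,\dd\lambda-\sum_{i=1}^Tw_if(\lambda_i)\Big).
\]
The Gauss--Legendre rule on $J$ has nodes in $J$ and positive weights summing to $\Lambda$. For this rule, $\cR$ vanishes on polynomials of degree at most $2T-1$.

We measure the complexity of $\mu$ by an exponential moment of the denoising error,
\[
\kappa(\lambda)\coloneqq\log\E\exp\Big(\frac1{16}\|\varepsilon-\varepsilon_t^\star(X_t)\|^2\Big).
\]
For $k\ge1$, we say that $\mu$ has \emph{denoising dimension at most $k$} if $\kappa(\lambda)\le k$ for all $\lambda\le b$.

\section{The finite-level density formula}\label{sec:main}

\subsection{Main results}

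\begin{theorem}\label{thm:main}
Let $\mu$ have denoising dimension at most $k$, and use the Gauss--Legendre rule with $T$ levels in \eqref{eq:finite}. For every integer $1\le n\le T$ and every $p\ge1$,
\begin{equation}\label{eq:main}
\|\cE(X_0)\|_{L^p}\le\Lambda A_{n,p}^2\Big(\frac{nA_{n,p}\Lambda}{T}\Big)^n,\qquad A_{n,p}\coloneqq200\sqrt{q(k+q)},\quad q\coloneqq(n+2)p.
\end{equation}
In particular, for $\delta\in(0,1)$ we have $\E|\cE(X_0)|\le\delta$ as soon as
\begin{equation}\label{eq:T}
T\ge C\Lambda\big(\sqrt k\,L^{3/2}+L^2\big),\qquad L\coloneqq\log(ek\Lambda/\delta).
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof}. The absolute value is inside the expectation, so the bound concerns individual data points and does not use cancellation between them. The rule itself does not involve $k$. The next proposition, proved in Appendix~\ref{app:kappa}, shows that the theorem covers every distribution and that $k$ can be much smaller than $d$.

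\begin{prop}\label{prop:kappa}
Every $\mu$ satisfies $\kappa(\lambda)\le d/2$. Moreover, if $\mu$ is carried by countably many disjoint Borel sets $S_i$, each contained in a ball of radius $r\ge0$, then
\[
\kappa(\lambda)\le2\log\sum_i\sqrt{\mu(S_i)}+2e^\lambda r^2.
\]
\end{prop}

In particular, $\kappa\le\log N$ for a law with $N$ atoms. If $N$ balls of radius $\sqrt{t_1/(1-t_1)}$ cover the support, one may take $k=2+\log N$.

To pass from \eqref{eq:finite} to the log-likelihood, we need quantitative bounds at the two endpoints. They are elementary and are proved in Appendix~\ref{app:endpoints}.

\begin{prop}\label{prop:endpoints}
Suppose that $\mathsf v\coloneqq\E\|X_0-\E X_0\|^2<\infty$. The following hold for all $\lambda\in\R$.
\begin{enumerate}
\item[(i)] $K_x(\lambda)\ge0$ and $\E K_{X_0}(\lambda)\le e^\lambda\mathsf v$.
\item[(ii)] If $\mu$ has a positive $C^2$ density $\rho_0$ with $\sup_x\|\nabla^2\log\rho_0(x)\|_{\rm op}\le\beta$, then
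\[
\E\Big|K_{X_0}(\lambda)+\log\rho_0(X_0)+\frac d2\log(2\pi e^{1-\lambda})\Big|\le2\beta de^{-\lambda}.
\]
\item[(iii)] If $\mu$ consists of $N$ atoms at mutual distance at least $\Delta$, then $K_x(\lambda)\le-\log\mu(x)$ at each atom, and
\[
\E\big[-\log\mu(X_0)-K_{X_0}(\lambda)\big]\le N\exp(-e^\lambda\Delta^2/8).
\]
\end{enumerate}
\end{prop}

In case (ii), choose $a\le\log(\delta/\mathsf v)$, $b\ge\log(2\beta d/\delta)$, and $T$ as in \eqref{eq:T}. We obtain the density formula
\begin{equation}\label{eq:density}
\E\bigg|\log\rho_0(X_0)+\frac d2\log(2\pi e^{1-b})+\frac12\sum_{i=1}^Tw_i\,\ell_{X_0}(\lambda_i)\bigg|\le3\delta.
\end{equation}
In case (iii), the same sum $\frac12\sum_iw_i\ell_x(\lambda_i)$ approximates $-\log\mu(x)$.

Theorem~\ref{thm:main} comes from the following regularity estimate. It says that the loss at a typical data point varies on the scale $1/\sqrt k$ in $\lambda$.

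\begin{theorem}\label{thm:regularity}
For every $\mu$ and $x$, the function $\ell_x$ is infinitely differentiable. If $k\ge1$ and $\kappa(\lambda-\log2)\le k$, then for all integers $n\ge0$ and all $p\ge1$,
\[
\big\|\ell^{(n)}_{X_0}(\lambda)\big\|_{L^p}\le n!\,A_{n,p}^{\,n+2}.
\]
\end{theorem}

\subsection{Optimality of the number of noise levels}

The lower bounds below allow nodes anywhere on the real line and weights of any sign and size. The rule may depend on $k$, $d$, $J$ and $\delta$, but not on $\mu$.

\begin{theorem}\label{thm:lower}
There are universal constants $c,k_0>0$ such that the following hold for $k\ge k_0$ and every rule with $T$ levels.
\begin{enumerate}
\item[(a)] If $T\le c\Lambda\sqrt k$, then in every dimension $d\ge62k$ there is a law with at most $e^k$ atoms such that
\[
\E|\cE(X_0)|\ge\frac{ck\Lambda}{\Lambda+T}.
\]
\item[(b)] If $e^{-k^{1/20}}\le\delta\le1/k$ and $T\le c\Lambda\sqrt k\log^{3/2}(1/\delta)$, then in every dimension $d\ge e^k$ there is a law with at most $e^k$ atoms such that $\E|\cE(X_0)|>\delta$.
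\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Let $T^\star(k,\Lambda,\delta)$ be the least $T$ for which some rule achieves $\E|\cE(X_0)|\le\delta$ for all laws of denoising dimension at most $k$, in all ambient dimensions. Theorems~\ref{thm:main} and~\ref{thm:lower}(b) give
\begin{equation}\label{eq:sharp}
T^\star(k,\Lambda,\delta)\asymp\Lambda\sqrt k\,\log^{3/2}(1/\delta)\qquad\text{for}\quad k\ge k_0,\quad e^{-k^{1/20}}\le\delta\le\frac1{k\Lambda},
\end{equation}
because $L\asymp\log(1/\delta)\le k$ in this range. Part (a) with $k=d/62$ shows that order $\Lambda\sqrt d$ levels are necessary for general laws on $\R^d$, even at constant accuracy.

\subsection{Comparison with other results}

\paragraph{Continuous-time identities.}
Identity \eqref{eq:identity} is a pointwise form of the I-MMSE relation \cite{gsv} and is closely tied to mismatched estimation \cite{verdu}. It also appears in Kong, Brekelmans and Ver Steeg \cite{kong}, along with its limits for densities and mass functions. They evaluate the integral by sampling the noise level at random. Chewi et al.\ \cite{ckmm} prove the density formula for continuous densities with a finite second moment and use it to reduce density estimation to score estimation. We claim no novelty for the identity itself.

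\paragraph{Regularity in the noise level.}
Gao and Jiao \cite{gaojiao}, and Wang and Zhang \cite{wangzhang} for compactly supported data, show that the noise predictor at a typical fixed observation is analytic in the noise scale. The relative radius is of order $1/(\sqrt{dL}+L)$ at failure probability $e^{-L}$, and \cite{gaojiao} shows that this order is optimal. An upper bound like \eqref{eq:T} with $d$ in place of $k$ is to be expected from their work, and we share their device of reweighting a posterior by a likelihood ratio. Their scale estimate comes from the fluctuations of $\|\varepsilon\|^2$, which involve the ambient dimension. Our argument turns a change of variance into a shift of the mean, and this is what removes $d$.

Already the case $n=p=1$ of Theorem~\ref{thm:regularity} gives
\[
\gamma^2|\mmse'(\gamma)|\le Ck^{3/2}.
\]
This extends the $d^{3/2}$ bound of \cite{gaojiao} to intrinsic dimension. For discrete laws, Aghapour, Bayraktar and Zhang \cite{abz} bound the same quantity by the square of an entropy, namely the R\'enyi entropy $H_{1/2}=2\log\sum_x\sqrt{\mu(x)}$, or the Shannon entropy under a tail condition. By Proposition~\ref{prop:kappa}, our bound is $C(1+H_{1/2})^{3/2}$. The bound in that proposition combines their entropy with the covering-based dimension used in \cite{ccdr,settling}.

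\paragraph{Sampling.}
Chen et al.\ \cite{settling} sample with a number of score queries proportional, up to logarithms, to the square root of the intrinsic dimension; see also \cite{wangzhang}. Their step sizes are chosen adaptively along the trajectory, whereas our levels are fixed in advance and serve all data points and distributions. Xun and Price \cite{xunprice} show that sampling needs about $\sqrt d$ noise levels by hiding the threshold of a random code. Theorem~\ref{thm:lower}(a) uses the same idea, with the MMSE transition of Gaussian codes \cite{mgs}. Neither the upper nor the lower bounds for sampling address the remainder in \eqref{eq:finite}.

\section{Implications}\label{sec:implications}

\subsection{Removing the discretization bias of the ELBO}

Consider a DDPM whose log-SNR values are $b,b-h,\dots,a$, where $h=\Lambda/T$. In the variational bound, the loss at step $t$ has coefficient $(1-\alpha_t)/(2(\alpha_t-\overline\alpha_t))$; see \cite[Section 4.1]{liyan}. The ratio of consecutive SNRs is $(1-\overline\alpha_t)/(\alpha_t-\overline\alpha_t)=e^h$, so this coefficient equals $(e^h-1)/2$, as in \cite{vdm}. With optimal predictors, the negative ELBO (without its two endpoint terms) and the unweighted objective of \cite{ho} over the same steps are therefore
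\[
L_{\sf vb}(x)=\frac{e^h-1}{2}\sum_{j=0}^{T-1}\ell_x(a+jh),\qquad L_{\sf simple}(x)=\frac1T\sum_{j=0}^{T-1}\ell_x(a+jh).
\]
For discrete data, such as quantized images, this equally spaced grid is as good as the Gauss--Legendre grid.

\begin{prop}\label{prop:elbo}
Let $\mu$ consist of $N$ atoms at mutual distance at least $\Delta$, let $k=\max\{1,\log N\}$, and let $\delta\in(0,1)$. Suppose that $\Lambda\ge3$, that $e^{a+1}\mathsf v+N\exp(-e^{b-2}\Delta^2/8)\le\delta$, and that $T$ satisfies \eqref{eq:T}. Then
\[
\E\Big|\frac h{e^h-1}L_{\sf vb}(X_0)+\log\mu(X_0)\Big|=\E\Big|\frac\Lambda2L_{\sf simple}(X_0)+\log\mu(X_0)\Big|\le5\delta.
\]
\end{prop}

The proof is in Appendix~\ref{app:elbo}. The result says that $-L_{\sf vb}(x)$ approximates the tempered log-likelihood $\frac{e^h-1}{h}\log\mu(x)$. For a uniform law, $L_{\sf vb}$ overshoots $-\log\mu(x)$ by about $kh/2$, and making this bias smaller than $\delta$ takes order $k\Lambda/\delta$ steps. After multiplication by $h/(e^h-1)$, the number of steps in \eqref{eq:T} suffices.

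\subsection{Using learned noise predictors}

Let $\widehat\varepsilon_i$ be a predictor for the $i$-th Gauss--Legendre level, and let $\eta_i^2=\E\|\widehat\varepsilon_i(X_t)-\varepsilon_t^\star(X_t)\|^2$ be its error at that level. Write $\widehat\ell_x(\lambda_i)$ for its loss at $x$, and set $\eta^2=\sum_iw_i\eta_i^2$. Jensen's inequality gives $\E\ell_{X_0}(\lambda_i)\le16k$. Expanding the square and applying Cauchy--Schwarz, we get
\[
\E\big|\widehat\ell_{X_0}(\lambda_i)-\ell_{X_0}(\lambda_i)\big|\le\eta_i^2+8\sqrt k\,\eta_i.
\]
The weights are positive and sum to $\Lambda$. Hence replacing $\ell$ by $\widehat\ell$ in \eqref{eq:finite} or \eqref{eq:density} adds at most $\eta^2/2+4\sqrt{k\Lambda}\,\eta$ to the mean absolute error. The predictors need to be trained only at these $T$ levels, and they need no regularity.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:regularity}}\label{sec:proof}

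Write $X=X_0$ and let $\phi$ be the density of $\cN(0,I_d)$. For $\gamma>0$ and $z\in\R^d$, define the probability measure
\[
\mu_{\gamma,z}(\dd y)\propto\exp\big(z^\top y-\gamma\|y\|^2/2\big)\,\mu(\dd y),
\]
and let $m(\gamma,z)$ be its mean. This is the posterior of $X$ given $\gamma X+\sqrt\gamma Z=z$, where $Z\sim\cN(0,I_d)$ is independent of $X$. By \eqref{eq:tweedie},
\begin{equation}\label{eq:loss}
\ell_x(\log\gamma)=\gamma\,\E\|x-m(\gamma,\gamma x+\sqrt\gamma Z)\|^2.
\end{equation}
The proof uses two claims, which are established at the end of the section. The first serves only to justify differentiation under integrals, so its constants do not enter our bounds.

\begin{claim}\label{claim:moments}
We have $\int e^{\gamma\|y\|^2/4}\mu_{\gamma,z}(\dd y)<\infty$, and $m$ is infinitely differentiable. Every moment of $\mu_{\gamma,z}$ and every partial derivative of $m$ is bounded by a polynomial in $\|z\|$, locally uniformly in $\gamma>0$.
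\end{claim}

By \eqref{eq:loss} and Claim~\ref{claim:moments}, $\ell_x$ is infinitely differentiable. The claim also yields \eqref{eq:identity}. Indeed,
\begin{equation}\label{eq:K}
K_x(\log\gamma)=-\E\log\int\exp\big(\sqrt\gamma Z^\top(y-x)-\gamma\|y-x\|^2/2\big)\mu(\dd y).
\end{equation}
Put $z=\gamma x+\sqrt\gamma Z$. Differentiating and using Stein's lemma gives
\[
\partial_\gamma K_x(\log\gamma)=\frac12\E\Big[\int\|y-x\|^2\mu_{\gamma,z}(\dd y)-\mathsf{tr}\,\mathsf{cov}(\mu_{\gamma,z})\Big]=\frac12\E\|x-m(\gamma,z)\|^2,
\]
that is, $K_x'=\ell_x/2$. We also record that dilating the data translates the loss:
\begin{equation}\label{eq:scaling}
\text{the loss of the law of $e^{\tau/2}X$ at the point $e^{\tau/2}x$ is }\ell_x(\cdot+\tau).
\end{equation}
The function $\kappa$ is translated in the same way.

\paragraph{Step 1: splitting the observation.}
We first prove Theorem~\ref{thm:regularity}. By \eqref{eq:scaling} we may assume that $\lambda=\log2$ and $\kappa(0)\le k$. The idea is to spend half of the SNR on locating $X$ roughly, and to vary only the strength of a second observation of the residual. Splitting a Gaussian observation in two is standard in stochastic localization \cite{eam}.

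Let $Z_1,Z_2\sim\cN(0,I_d)$ be independent of each other and of $X$. Put $\bar x(u)=m(1,u)$ and
\[
U=X+Z_1,\qquad D=X-\bar x(U),\qquad V_s=sD+Z_2.
\]
By \eqref{eq:tweedie}, $\E e^{\|D\|^2/16}\le e^k$. Given $X=y$, the pair $(U,V_s)$ has density $\phi(u-y)\phi(v-s(y-\bar x(u)))$. The posterior of $X$ given $(U,V_s)=(u,v)$ is therefore $\mu_{1+s^2,z_s(u,v)}$, where
\[
z_s(u,v)=u+sv+s^2\bar x(u).
\]
Moreover $z_s(U,V_s)=(1+s^2)X+Z_1+sZ_2$, which is an observation at SNR $1+s^2$. Write $s=1+\theta$. Then \eqref{eq:loss} gives
\begin{equation}\label{eq:M}
M_x(\theta)\coloneqq\frac{\ell_x(\log(1+s^2))}{1+s^2}=\iint\big\|x-m(1+s^2,z_s(u,v))\big\|^2\phi(u-x)\,\phi\big(v-s(x-\bar x(u))\big)\,\dd v\,\dd u.
\end{equation}
By Claim~\ref{claim:moments}, for $s\in[0,2]$ each $s$-derivative of the integrand is bounded by a polynomial in $\|u\|,\|v\|$ times
\[
\phi(u-x)\exp\Big(-\frac12\big(\|v\|-2\|x-\bar x(u)\|\big)_+^2\Big).
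\]
This bound is integrable because $\bar x$ grows polynomially. So \eqref{eq:M} may be differentiated under the integral any number of times.

\paragraph{Step 2: changing measure.}
Let $V=V_1$, and write $\langle\cdot\rangle=\E[\,\cdot\mid U,V]$. Define
\[
R_\theta\coloneqq\frac{\phi(V-(1+\theta)D)}{\phi(V-D)}=\exp\Big(\theta Z_2^\top D-\frac{\theta^2}2\|D\|^2\Big)=\sum_{j\ge0}r_j\theta^j,\qquad r_0=1.
\]
Bayes' formula gives $m(1+s^2,z_s(U,V))-\bar x(U)=\langle DR_\theta\rangle/\langle R_\theta\rangle$. Hence \eqref{eq:M} becomes
\begin{equation}\label{eq:Psi}
M_x(\theta)=\E[\Psi(\theta)\mid X=x],\qquad\Psi(\theta)\coloneqq R_\theta\Big\|D-\frac{\langle DR_\theta\rangle}{\langle R_\theta\rangle}\Big\|^2.
\end{equation}
The ratio $R_\theta$ involves only one direction of the noise $Z_2$, which leads to the following dimension-free bound.

\begin{claim}\label{claim:coefficients}
Let $q\ge2$, $B=8\sqrt{q(k+q)}$ and $S=\max\{|Z_2^\top D|,\|D\|\}$. Then $|r_j|\le S^j$ for all $j$, and $\|S\|_{L^q}\le B$.
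\end{claim}

\paragraph{Step 3: bounding the Taylor coefficients.}
Take $q=(n+2)p$. For fixed $(U,V)$, the exponential moment in Claim~\ref{claim:moments} shows that $\langle R_\theta\rangle$ and $\langle DR_\theta\rangle$ are analytic near $\theta=0$, with Taylor coefficients $\langle r_j\rangle$ and $\langle Dr_j\rangle$. Substitute
\[
\frac1{\langle R_\theta\rangle}=\sum_{i\ge0}\Big(-\sum_{j\ge1}\langle r_j\rangle\theta^j\Big)^i
\]
into \eqref{eq:Psi} and expand $\Psi(\theta)=\sum_j\psi_j\theta^j$. Assign degree $1$ to $D$, degree $i$ to $r_i$ and $\langle r_i\rangle$, and degree $i+1$ to $\langle Dr_i\rangle$. Then $\psi_j$ is a signed sum of products of these factors, each of total degree $j+2$. In each product the two vector factors are paired by the inner product. The number of products, counted with multiplicity, is the coefficient of $\zeta^j$ in
\[
\frac1{1-\zeta}\Big(1+\frac1{1-\zeta}\cdot\frac1{1-\zeta/(1-\zeta)}\Big)^2=\frac1{1-\zeta}\Big(1+\frac1{1-2\zeta}\Big)^2.
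\]
This series has nonnegative coefficients and equals $12$ at $\zeta=1/4$. So there are at most $12\cdot4^j$ products.

By Claim~\ref{claim:coefficients} and the conditional Jensen inequality, a factor of degree $i$ with $1\le i\le n+2$ has $L^{q/i}$ norm at most $B^i$. For $j\le n$, H\"older's inequality then bounds the $L^{q/(j+2)}$ norm of each product by $B^{j+2}$, and $q/(j+2)\ge p$. By Step 1, the $j$-th Taylor coefficient of $M_x$ at $0$ is $c_j(x)=\E[\psi_j\mid X=x]$. We conclude that
\begin{equation}\label{eq:cj}
\|c_j(X)\|_{L^p}\le\|\psi_j\|_{L^p}\le12B^2(4B)^j\qquad(0\le j\le n).
\end{equation}

\paragraph{Step 4: returning to the log-SNR variable.}
We have $\ell_x(\log2+\tau)=2e^\tau M_x(\theta(\tau))$, where $\theta(\tau)=\sqrt{2e^\tau-1}-1$. Since $\theta(0)=0$, the number $\ell_x^{(n)}(\log2)/n!$ is the coefficient of $\tau^n$ in the analytic function $2e^\tau\sum_{j\le n}c_j(x)\theta(\tau)^j$. On the complex disc $|\tau|\le1/(24B)$,
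\[
|2e^\tau|\le3\qquad\text{and}\qquad|\theta(\tau)|\le|2e^\tau-2|\le3|\tau|\le\frac1{8B}.
\]
Therefore
\[
\frac{\|\ell_X^{(n)}(\log2)\|_{L^p}}{n!}\overset{\rm(i)}{\le}3(24B)^n\sum_{j=0}^n\frac{\|c_j(X)\|_{L^p}}{(8B)^j}\overset{\rm(ii)}{\le}72B^2(24B)^n\le(24B)^{n+2}.
\]
Step (i) is Cauchy's estimate for each $x$ followed by the triangle inequality, and step (ii) is \eqref{eq:cj}. As $24B\le A_{n,p}$, Theorem~\ref{thm:regularity} follows.

\paragraph{Step 5: quadrature.}
We use Jackson's theorem in the following form \cite[Chapter 4, Section 6]{cheney}. If $f\in C^n[-1,1]$ and $N\ge n$, then some polynomial of degree at most $N$ approximates $f$ uniformly to within
\[
\frac{(\pi/2)^n\sup|f^{(n)}|}{(N+1)N\cdots(N-n+2)}.
\]
Take $N=2T-1$ and $n\le T$, so that each factor in the denominator is at least $T$, and rescale to $J$. The Gauss--Legendre remainder vanishes on these polynomials and satisfies $|\cR(f)|\le\Lambda\sup_J|f|$. Hence
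\[
|\cR(f)|\le\Lambda(\Lambda/T)^n\sup_J|f^{(n)}|\qquad\text{for all }f\in C^n(J).
\]
Taylor's formula with integral remainder gives $\cR(f)=\int_JP_n(\lambda)f^{(n)}(\lambda)\dd\lambda$ for a bounded kernel $P_n$ that does not depend on $f$. Since $f^{(n)}$ can be any continuous function, the last display implies $\int_J|P_n|\le\Lambda(\Lambda/T)^n$. Minkowski's inequality and Theorem~\ref{thm:regularity} now give
\[
\|\cE(X)\|_{L^p}\le\int_J|P_n(\lambda)|\,\|\ell_X^{(n)}(\lambda)\|_{L^p}\,\dd\lambda\le\Lambda(\Lambda/T)^n\,n!\,A_{n,p}^{n+2},
\]
which proves \eqref{eq:main}.

Finally, take $p=1$ and $n=\lceil L\rceil$, so that $q\le4L$. For a universal constant $C_1\ge1$, we have $A_{n,1}^2\le C_1kL^2$ and $nA_{n,1}\le C_1(\sqrt kL^{3/2}+L^2)$. If \eqref{eq:T} holds with $C=2e^3C_1^2$, then $2nA_{n,1}\Lambda/T\le e^{-3}/C_1$. In particular $n\le T$, and
\begin{equation}\label{eq:choice}
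\Lambda A_{n,1}^2\Big(\frac{2nA_{n,1}\Lambda}T\Big)^n\le\Lambda kL^2e^{-3L}\le\delta.
\end{equation}
This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Proof of Claim~\ref{claim:moments}.}
Choose $R$ with $\mu(\|y\|\le R)\ge1/2$. The normalizing constant of $\mu_{\gamma,z}$ is at least $\frac12e^{-R\|z\|-\gamma R^2/2}$. Since $z^\top y-\gamma\|y\|^2/4\le\|z\|^2/\gamma$, we obtain
\[
\int e^{\gamma\|y\|^2/4}\mu_{\gamma,z}(\dd y)\le2\exp\big(\|z\|^2/\gamma+R\|z\|+\gamma R^2/2\big).
\]
For a nonnegative random variable $Y$ and $\alpha\ge1$,
\begin{equation}\label{eq:expmoment}
\|Y\|_{L^\alpha}\le\log\E e^Y+\alpha,
\end{equation}
because $\Prob(Y>\log\E e^Y+u)\le e^{-u}$ and $\Gamma(\alpha+1)^{1/\alpha}\le\alpha$. So the $j$-th moment of $\mu_{\gamma,z}$ is $O((1+\|z\|)^j)$, locally uniformly in $\gamma$. The Gaussian factor makes the unnormalized moments smooth in $(\gamma,z)$, and every partial derivative of $m$ is a polynomial in the moments of $\mu_{\gamma,z}$.

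\paragraph{Proof of Claim~\ref{claim:coefficients}.}
The coefficients of $R_\theta$ are bounded in absolute value by those of $\exp(S\theta+S^2\theta^2/2)$. These are at most the coefficients of $\exp(\sum_{i\ge1}(S\theta)^i/i)=(1-S\theta)^{-1}$, so $|r_j|\le S^j$. Since $Z_2$ is independent of $D$, the variable $S$ has the law of $\|D\|\max\{1,|G|\}$, with $G\sim\cN(0,1)$ independent of $D$. Applying \eqref{eq:expmoment} to $\|D\|^2/16$ with $\alpha=q/2$ gives $\|D\|_{L^q}\le4\sqrt{k+q}$. Also $\|\max\{1,|G|\}\|_{L^q}\le2\sqrt q$. The product of these two bounds is $B$.

\section{Discussion}

We have replaced the continuum of noise levels in the score-based density formula by a fixed finite set, for arbitrary data, and have determined the optimal size of this set up to a constant in the range \eqref{eq:sharp}.

Several questions remain. We have not shown that the term $L^2$ in \eqref{eq:T}, which dominates only when $L>k$, is necessary. The example behind the exponent $3/2$ has ambient dimension exponential in $k$, so the power of the logarithm might be smaller when $d\asymp k$. Our error bounds hold in $L^p(\mu)$ and say little about points that are atypical for $\mu$. Finally, we count noise levels and treat each loss as an exact Gaussian expectation. The Monte Carlo cost of evaluating these expectations is a separate matter, as is the possible gain from choosing the levels adaptively for each data point.

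\appendix

\section{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

Write $\varepsilon^\star=\E[\varepsilon\mid X_t]$. The Cauchy--Schwarz and Jensen inequalities give
\[
e^{\kappa(\lambda)}\le\E e^{\|\varepsilon\|^2/8+\|\varepsilon^\star\|^2/8}\le\E e^{\|\varepsilon\|^2/4}=2^{d/2}.
\]

For the second bound, let $Y=\sqrt\gamma X_0+\varepsilon$, and let $X'$ be a conditionally independent copy of $X_0$ given $Y$. By \eqref{eq:tweedie} and Jensen's inequality, $e^{\kappa(\lambda)}\le\E e^{\gamma\|X_0-X'\|^2/16}$. Discard the sets of mass zero. Let $p_i=\mu(S_i)$, let $x_i$ be the center of the ball containing $S_i$, and let $f_i$ be the density of $Y$ given $X_0\in S_i$. Then
\[
\Prob(X_0\in S_i,\,X'\in S_j)=\int\frac{p_if_i\,p_jf_j}{\sum_lp_lf_l}\le\sqrt{p_ip_j}\int\sqrt{f_if_j}.
\]
Put $\Delta_{ij}=(\|x_i-x_j\|-2r)_+$. If $\Delta_{ij}>0$, let $u$ be the unit vector along $x_i-x_j$ and let $\theta=\sqrt\gamma\Delta_{ij}/2$. Cauchy--Schwarz gives
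\[
\Big(\int\sqrt{f_if_j}\Big)^2\le\int f_i(y)e^{-\theta u^\top y}\dd y\int f_j(y)e^{\theta u^\top y}\dd y\le e^{\theta^2-\theta\sqrt\gamma\Delta_{ij}}=e^{-\gamma\Delta_{ij}^2/4}.
\]
The resulting bound is trivial when $\Delta_{ij}=0$. On the event $\{X_0\in S_i,X'\in S_j\}$ we have $\|X_0-X'\|\le\Delta_{ij}+4r$, so $\|X_0-X'\|^2/16\le\Delta_{ij}^2/8+2r^2$. Summing over $i,j$ gives $e^{\kappa(\lambda)}\le e^{2\gamma r^2}(\sum_i\sqrt{p_i})^2$.

\section{Proof of Proposition~\ref{prop:endpoints}}\label{app:endpoints}

\paragraph{Part (i).}
The divergence $K_x$ is nonnegative, and Jensen's inequality in \eqref{eq:K} gives $K_x(\lambda)\le\frac\gamma2\E\|X_0-x\|^2$. Averaging over $x\sim\mu$ proves the claim.

\paragraph{Part (ii).}
Let $\sigma^2=e^{-\lambda}$ and $p_\sigma=\rho_0*\cN(0,\sigma^2I_d)$. Since KL divergence is invariant under dilations,
\[
K_x(\lambda)=-\frac d2\log(2\pi e\sigma^2)-\E\log p_\sigma(x+\sigma Z).
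\]
So we must bound $\E|F(X_0)|$, where $F(x)=\E\log p_\sigma(x+\sigma Z)-\log\rho_0(x)$. Jensen's inequality and Taylor's theorem give
\[
F(x)\ge\E\log\rho_0(x+\sqrt2\sigma Z)-\log\rho_0(x)\ge-\beta d\sigma^2.
\]
On the other hand, $\E e^{F(X_0)}\le\int\E p_\sigma(x+\sigma Z)\dd x=1$, so $\E F(X_0)\le0$. Together these give $\E|F(X_0)|\le2\beta d\sigma^2$.

\paragraph{Part (iii).}
By \eqref{eq:K}, at each atom $x$,
\[
-\log\mu(x)-K_x(\lambda)=\E\log\Big(1+\sum_{y\ne x}\frac{\mu(y)}{\mu(x)}e^{\sqrt\gamma Z^\top(y-x)-\gamma\|y-x\|^2/2}\Big)\ge0.
\]
Since $\log(1+\sum_iu_i)\le\sum_i\sqrt{u_i}$ for $u_i\ge0$, this is at most $\sum_{y\ne x}\sqrt{\mu(y)/\mu(x)}\,e^{-\gamma\Delta^2/8}$. Average over $x\sim\mu$ and use $(\sum_x\sqrt{\mu(x)})^2\le N$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a rule and set $\cR^*(f)=\sup_{\tau\in\R}|\cR(f(\cdot-\tau))|$. By \eqref{eq:scaling}, a rule that is accurate for all dilations of a law is accurate on all translates of its losses. We will superpose such translates to obtain a nonnegative function that vanishes at every node. We use throughout that, for a finitely supported law and an atom $x$, the function $K_x$ increases from $0$ to $-\log\mu(x)$. This follows from \eqref{eq:identity} and Proposition~\ref{prop:endpoints}.

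\subsection{A test function}

Let $\Omega=2\pi(T+1)/\Lambda\le4\pi T/\Lambda$. Let $\cB$ be the Banach space of real integrable functions whose Fourier transform $\widehat\varphi(\omega)=\int\varphi(\lambda)e^{-\mathrm i\omega\lambda}\dd\lambda$ vanishes outside $[-\Omega,\Omega]$. Its members are bounded and smooth, and they satisfy Bernstein's inequality $\|\varphi'\|_1\le\Omega\|\varphi\|_1$ \cite[Chapter 11]{boas}. For continuous integrable $f$ and $\xi\in\cB$, Fubini's theorem gives
\begin{equation}\label{eq:superpose}
|\cR(f*\xi)|=\Big|\int\xi(\tau)\,\cR(f(\cdot-\tau))\,\dd\tau\Big|\le\|\xi\|_1\,\cR^*(f).
\end{equation}

\begin{claim}\label{claim:test}
Let $\nu$ be a finite signed measure such that $\|\varphi-\nu*\varphi\|_1\le\frac12\|\varphi\|_1$ for all $\varphi\in\cB$. Then some $\varphi\in\cB$ satisfies $\|\varphi\|_1\le2$ and $\cR(\nu*\varphi)\ge1/5$.
\end{claim}

\begin{proof}
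Let $\bar\lambda$ be the midpoint of $J$, write $\operatorname{sinc}z=(\sin z)/z$, and put
\[
P(\lambda)=\prod_{i=1}^T\sin^2\frac{\pi(\lambda-\lambda_i)}\Lambda,\qquad\psi(\lambda)=\frac{P(\lambda)}{\int_JP}\operatorname{sinc}^2\frac{\pi(\lambda-\bar\lambda)}\Lambda.
\]
Then $\psi\in\cB$, $\psi\ge0$, and $\psi$ vanishes at the nodes. Since $P$ has period $\Lambda$ and $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(z+\pi j)=1$, we have $\|\psi\|_1=1$. The squared sinc factor is at least $4/\pi^2$ on $J$, so $\cR(\psi)\ge2/\pi^2>1/5$. By the Neumann series, convolution with $\nu$ is invertible on $\cB$, with an inverse of norm at most $2$. Take $\varphi$ with $\nu*\varphi=\psi$.
\end{proof}

\subsection{Proof of part (a)}

Let $M=\lfloor e^k\rfloor$ and $H=\log M$, and define $\gamma_0$ by $H=\frac d2\log(1+\gamma_0)$. Since $d\ge62k$, we have $\gamma_0\le1/30$. Let $\mu$ be uniform on $M$ independent points $x_1,\dots,x_M\sim\cN(0,I_d)$. In this subsection, $I(\gamma)=\E K_{X_0}(\log\gamma)$ and $\mmse(\gamma)$ are averaged over these points as well. The function $\mmse$ is bounded, continuous and nonincreasing, and $I'=\mmse/2$, $I(0)=0$, $I(\infty)=H$.

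\paragraph{Locating the transition.}
We use the standard random coding bounds
\begin{equation}\label{eq:coding}
I(\gamma)\le\min\Big\{H,\frac d2\log(1+\gamma)\Big\},\qquad I(\gamma_0)\ge H-2\sqrt H.
\end{equation}
The second term in the minimum is the average divergence of $\cN(\sqrt\gamma x_1,I_d)$ from $\cN(0,(1+\gamma)I_d)$, which bounds the mutual information. For the lower bound, let $Y=\sqrt{\gamma_0}x_1+Z$, and let $\iota_j$ be the log-likelihood ratio of $\cN(\sqrt{\gamma_0}x_j,I_d)$ to $\cN(0,(1+\gamma_0)I_d)$ at $Y$. Then
\[
\iota_1=H+\frac12\Big(\frac{\|Y\|^2}{1+\gamma_0}-\|Z\|^2\Big)
\]
has mean $H$ and variance $d\gamma_0/(1+\gamma_0)\le2H$. Also $\E[e^{\iota_j}\mid x_1,Y]=1$ for $j\ge2$. By Jensen's inequality,
\[
I(\gamma_0)=-\E\log\Big(\frac1M\sum_je^{\iota_j-\iota_1}\Big)\ge-\E\log(e^{-H}+e^{-\iota_1})\ge\E\min\{H,\iota_1\}-\log2\ge H-2\sqrt H.
\]

\paragraph{Deconvolution.}
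Put $f(\lambda)=e^\lambda\mmse(e^\lambda)$ and $e_-(\lambda)=e^\lambda\ind\{\lambda<0\}$. Define the positive Stieltjes measure $\nu(\dd u)=-e^u\,\dd[\mmse(e^u)]/(2H)$. Then $f=2H\,e_-*\nu$. Since $\int f=2H$, the measure $\nu$ has mass one.

Let $\eta=120/\sqrt H$, which is at most $1/30$ for large $k$, and let $\gamma_\pm=(1\pm\eta)\gamma_0$. Using concavity of $I$, \eqref{eq:coding} and $2H\le d\gamma_0$, we get
\begin{align*}
\tfrac12\eta\gamma_0\,\mmse(\gamma_-)&\ge I(\gamma_0)-I(\gamma_-)\ge\frac{\eta H}{1+\gamma_0}-2\sqrt H,\\
\tfrac12\eta\gamma_0\,\mmse(\gamma_+)&\le I(\gamma_+)-I(\gamma_0)\le2\sqrt H.
\end{align*}
Therefore
\[
\nu\big([\log\gamma_-,\log\gamma_+]\big)\ge\frac{\gamma_-}{2H}\big(\mmse(\gamma_-)-\mmse(\gamma_+)\big)\ge(1-\eta)\Big(\frac1{1+\gamma_0}-\frac4{\eta\sqrt H}\Big)\ge0.9.
\]
Translate $f$ and $\nu$ so that $\log\gamma_0$ moves to the origin. This does not change $\cR^*(f)$. Now $\nu([-2\eta,2\eta])\ge0.9$, and for $\varphi\in\cB$ Bernstein's inequality gives
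\[
\|\varphi-\nu*\varphi\|_1\le\int\|\varphi-\varphi(\cdot-u)\|_1\,\nu(\dd u)\le(2\eta\Omega+0.2)\|\varphi\|_1\le\tfrac12\|\varphi\|_1,
\]
provided that $T\le c\Lambda\sqrt k$ with $c$ small.

Take $\varphi$ from Claim~\ref{claim:test}. Since $e_-*(\varphi-\varphi')=\varphi$, we have $\nu*\varphi=f*\xi$, where $\xi=(\varphi-\varphi')/(2H)$ satisfies $\|\xi\|_1\le(1+\Omega)/H$. By \eqref{eq:superpose},
\[
\cR^*(f)\ge\frac H{5(1+\Omega)}.
\]
By \eqref{eq:scaling}, each number $\cR(f(\cdot-\tau))$ is an average of $\E\,\cE(X_0)$ over laws with $M$ atoms. Some such law therefore has $\E|\cE(X_0)|\ge H/(6(1+\Omega))\ge ck\Lambda/(\Lambda+T)$.

\subsection{Proof of part (b)}

Suppose, for a contradiction, that $\E|\cE(X_0)|\le\delta$ for every law on $\R^d$ with at most $e^k$ atoms. Put $M=\lfloor e^k\rfloor-1$ and $r=\frac15\log(1/\delta)$, so that
\begin{equation}\label{eq:r}
\tfrac15\log k\le r\le k^{1/20}.
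\end{equation}
For $u\in\R$, consider the law that puts mass $1/(1+e^{-u})$ at the origin and spreads the rest uniformly over $M$ orthonormal vectors. Let $\ell^u$ and $K^u$ be its loss and divergence at the origin. By \eqref{eq:K},
\begin{equation}\label{eq:Ku}
K^u(\lambda)=\log(1+e^{-u})-\E\log(1+e^{-u}W),\qquad W=\frac1M\sum_{j=1}^Me^{sZ_j-s^2/2},\quad s=e^{\lambda/2},
\end{equation}
where the $Z_j$ are now independent $\cN(0,1)$ variables. We have $0\le\ell^u(\lambda)\le e^\lambda$ and $\frac12\int\ell^u=\log(1+e^{-u})$. Applying our supposition to the dilations of this law gives
\begin{equation}\label{eq:supposition}
\cR^*(\ell^u)\le(1+e^{-u})\delta.
\end{equation}

\paragraph{Building a sharp step.}
We combine the functions in \eqref{eq:Ku} to detect when $\log W$ crosses $-r$, at resolution $1/r$. Define
\[
g(v)=c_r\,r\operatorname{sinc}^4(rv/4)\,e^{-v^2/2},\qquad G(v)=\int_{-\infty}^{v+r}g,
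\]
where $c_r\asymp1$ is chosen so that $G(0)=1$. Then $0\le G\le C$, and $G$ is $Cr$-Lipschitz. Moreover,
\begin{align}
|G(v)-\ind\{v>-r\}|&\le C(1+r|v+r|)^{-3}e^{-(v+r)^2/2}&&(v\le0),\label{eq:G1}\\
|G(\log y)-G(\log y')|&\le Cr\,|y/y'-1|,\qquad G(\log y)\le Ce^ry&&(y,y'>0).\label{eq:G2}
\end{align}
The bound \eqref{eq:G1} comes from integrating the tails of $g$. The first bound in \eqref{eq:G2} uses $\min\{1,|\log y|\}\le2|y-1|$, and the second follows from \eqref{eq:G1} and the boundedness of $G$.

The function $g$ is entire, and $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$. So the real function
\[
\sigma(u)=\frac{g(u+r+\mathrm i\pi)-g(u+r-\mathrm i\pi)}{2\pi\mathrm i}
\]
satisfies $|\sigma(u)|\le Cre^{\pi r}e^{-(u+r)^2/2}$. We have the Stieltjes inversion formula
\begin{equation}\label{eq:inversion}
G(v)=\int\log(1+e^{v-u})\,\sigma(u)\,\dd u.
\end{equation}
To check it, put $g_r=g(\cdot+r)$. Shifting contours gives $\widehat\sigma(\omega)=\mathrm i\sinh(\pi\omega)\widehat{g_r}(\omega)/\pi$. The second derivative of the right side of \eqref{eq:inversion} is the convolution of $\sigma$ with the logistic density, whose Fourier transform is $\pi\omega/\sinh(\pi\omega)$. This convolution has transform $\mathrm i\omega\widehat{g_r}$, so it equals $G''$. Both sides of \eqref{eq:inversion} tend to $0$ as $v\to-\infty$, so they agree.

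Set $F(\lambda)=\E G(\log W)$ and $f=\frac12\int\sigma(u)\ell^u\,\dd u$. The function $f$ is continuous and integrable. By \eqref{eq:identity}, \eqref{eq:Ku} and \eqref{eq:inversion}, we have $F(\lambda)=\int_\lambda^\infty f$. By \eqref{eq:supposition} and $\delta=e^{-5r}$,
\begin{equation}\label{eq:small}
\cR^*(f)\le\frac\delta2\int(1+e^{-u})|\sigma(u)|\,\dd u\le Cre^{(\pi-4)r}.
\end{equation}

\begin{claim}\label{claim:step}
For large $k$, there is $\lambda_*$ such that $\int|F(\lambda)-\ind\{\lambda<\lambda_*\}|\,\dd\lambda\le Ck^{-1/2}r^{-3/2}$.
\end{claim}

Translate $F$ and $f$ so that $\lambda_*=0$. For $\varphi\in\cB$, integration by parts gives $\varphi-f*\varphi=(F-\ind_{(-\infty,0)})*\varphi'$. Hence
\[
\|\varphi-f*\varphi\|_1\le Ck^{-1/2}r^{-3/2}\,\Omega\,\|\varphi\|_1\le\tfrac12\|\varphi\|_1
\]
when $T\le c\Lambda\sqrt k\log^{3/2}(1/\delta)$ with $c$ small. Claim~\ref{claim:test} and \eqref{eq:superpose} then give $\cR^*(f)\ge1/10$. By \eqref{eq:r}, this contradicts \eqref{eq:small} for large $k$.

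\paragraph{Proof of Claim~\ref{claim:step}.}
The variable $W$ is the normalized partition function of the random energy model, and we use the truncation argument that is standard for that model; see \cite{bkl}. Let $Q(y)=\Prob(Z_1>y)$. We need the bounds $Q(y)\le\min\{1,1/y\}e^{-y^2/2}$ for $y>0$, together with $Q(y)\ge ce^{-y^2/2}/(1+|y|)$ and $-(\log Q)'(y)\ge y$ for all $y$. Put
\[
s_0=\sqrt{2\log M}\asymp\sqrt k,\qquad\theta=s-s_0,\qquad\Theta=k^{1/20}.
\]
Note that $\dd\lambda=2\,\dd\theta/s$. Define $\theta_*$ by $Q(\theta_*)=e^{-r}$, and let $\lambda_*=2\log(s_0+\theta_*)$. For large $k$ we have $\sqrt r\le\theta_*\le\sqrt{2r}\le\Theta$.

Let $W_z$ be the sum $W$ restricted to the indices with $Z_j\le z$. Then
\[
\E W_z=Q(s-z),\qquad\Prob(W\ne W_z)\le MQ(z).
\]
For $s>s_0/2$ we also have
\begin{equation}\label{eq:variance}
\mathsf{Var}(W_{s_0})\le\frac{e^{s^2}}MQ(2s-s_0)\le\min\Big\{1,\frac1{2s-s_0}\Big\}e^{-\theta^2}.
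\end{equation}
We treat four ranges of $s$.

\begin{itemize}
\item Suppose that $|\theta|\le\Theta$. By \eqref{eq:G2} and \eqref{eq:variance},
\[
|F(\lambda)-G(\log Q(\theta))|\le CMQ(s_0)+\frac{Cr\sqrt{\mathsf{Var}(W_{s_0})}}{Q(\theta)}\le\frac{Cr\Theta}{\sqrt{s_0}}.
\]
The integral of this bound over $|\theta|\le\Theta$ is at most $Crk^{-3/20}\le Cr^{-2}$, by \eqref{eq:r}. Next, $|\log Q(\theta)+r|\ge\theta_*|\theta-\theta_*|/2$ for $\theta\ge\theta_*/2$, and $\log Q(\theta)+r\ge r/4$ for $\theta<\theta_*/2$. So \eqref{eq:G1} gives
\[
\int_{-\Theta}^\Theta\big|G(\log Q(\theta))-\ind\{\theta<\theta_*\}\big|\,\dd\theta\le\frac C{r\theta_*}+C\Theta e^{-r^2/32}\le Cr^{-3/2},
\]
where we used $\Theta\le e^{r/4}$. Since $2/s\le4/s_0$ here, this range contributes at most $Ck^{-1/2}r^{-3/2}$.

\item Suppose that $\theta>\Theta$. With $z=s_0+\theta/2$, the second bound in \eqref{eq:G2} gives
\[
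F(\lambda)\le CMQ(z)+Ce^rQ(\theta/2)\le Ce^{r-\theta^2/8}.
\]

\item Suppose that $-s_0/2<\theta<-\Theta$. Since $\E W=1$, \eqref{eq:variance} gives
\[
\E|W-1|\le\sqrt{\mathsf{Var}(W_{s_0})}+2Q(|\theta|)\le3e^{-\theta^2/2}.
\]
Hence $|F(\lambda)-1|\le Cre^{-\theta^2/2}$, by \eqref{eq:G2} and $G(0)=1$.

\item Suppose that $s\le s_0/2$. Then $\mathsf{Var}(W)=(e^{s^2}-1)/M\le s^2M^{-1/2}$, so $|F(\lambda)-1|\le CrsM^{-1/4}$.
\end{itemize}
Integrated against $2\,\dd s/s$, the last three ranges contribute at most $C\exp(-k^{1/10}/16)$ in total. This is at most $Ck^{-1/2}r^{-3/2}$ by \eqref{eq:r}, which proves the claim.

\section{Proof of Proposition~\ref{prop:elbo}}\label{app:elbo}

Put $\lambda_j=a+jh$. Both rescaled objectives equal $\frac h2\sum_{j=0}^{T-1}\ell_x(\lambda_j)$. By \eqref{eq:identity} and Proposition~\ref{prop:endpoints}, we have $-\log\mu(x)=\frac12\int_\R\ell_x$ at each atom. We split $\ell_x$ into a bulk part and a tail part.

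Let $n=\lceil L\rceil\ge2$ and $A=A_{n,1}$. Let $\chi$ be the indicator of $[a+\frac12,b-\frac12]$ convolved $n+1$ times with the uniform density on a centered interval of length $1/(n+1)$. Then $\chi\in C^n$ and $0\le\chi\le1$. It equals $1$ on $[a+1,b-1]$, vanishes outside $(a,b)$, and satisfies $|\chi^{(j)}|\le(4n)^j$ for $j\le n$.

\paragraph{The bulk.}
By Leibniz's rule, Proposition~\ref{prop:kappa} and Theorem~\ref{thm:regularity},
\[
\E\big|(\chi\ell_{X_0})^{(n)}(\lambda)\big|\le\sum_{j=0}^n\binom nj(4n)^j(n-j)!\,A^{n-j+2}\le A^2(2nA)^n.
\]
For compactly supported $f\in C^n$, the Poisson summation formula gives
\[
\Big|h\sum_{j\in\mathbb Z}f(\lambda_j)-\int f\Big|\le\sum_{l\ne0}|\widehat f(2\pi l/h)|\le h^n\|f^{(n)}\|_1.
\]
Taking $f=\chi\ell_{X_0}$ and using \eqref{eq:choice}, the bulk contributes at most $\Lambda A^2(2nAh)^n\le\delta$ to the mean absolute error.

\paragraph{The tails.}
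Since $\mmse$ is nonincreasing and $h\le1$, we have $\E\ell_{X_0}(\lambda_j)\le e\,\E\ell_{X_0}(\lambda)$ for $\lambda\in(\lambda_j-h,\lambda_j]$. These intervals are disjoint, and those with $\chi(\lambda_j)<1$ lie outside $[a+1,b-2]$. So the sum and the integral of $(1-\chi)\ell_{X_0}$ together contribute at most
\[
\frac{1+e}2\int_{\R\setminus[a+1,b-2]}\E\ell_{X_0}(\lambda)\,\dd\lambda=(1+e)\,\E\big[K_{X_0}(a+1)-\log\mu(X_0)-K_{X_0}(b-2)\big]\le4\delta,
\]
by parts (i) and (iii) of Proposition~\ref{prop:endpoints}. Adding the two contributions completes the proof.

\end{document}
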